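# The approximability of Boolean constraint problems with fixed cluster costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum-cost Boolean constraint problems in which the variables are grouped into clusters and each cluster used incurs a fixed cost. Constraints may have any arity. They are given in disjunctive normal form and drawn from a fixed language closed under fixing and identifying variables. We classify every such language, with and without fixed costs: the best polynomial-time ratio is an integer, or is $\Theta(\log N)$ for instances of size $N$, or exceeds every power of $\log N$. The lower bounds assume **P** ≠ **NP**, and those matching an integer $d\ge2$ also assume the Unique Games Conjecture. Fixed costs change the integer or the class in exactly two cases, and never for monotone constraints. The main step is a deterministic $O(\log N)$-approximation for every monotone language that omits one of the functions $(a_1\wedge b_1)\vee\dots\vee(a_r\wedge b_r)$.

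**Key-words:** Set Covering, Fixed Costs, Constraint Satisfaction, Approximation.

## 1 Problem statement

The Set Covering Problem (SCP) asks for a cheapest assignment of Boolean variables satisfying a list of positive clauses. With $n$ clauses it is approximable within $H(n)=\sum_{i=1}^n 1/i$ [7], and a logarithmic ratio is unavoidable unless **P** = **NP** [10]. Alfandari and Monnot [2] showed that it remains logarithmically approximable when the variables are partitioned into clusters carrying fixed costs. They closed their paper by asking for classes of problems whose approximability survives the addition of such costs. We answer this question for Boolean constraints whose alternatives are listed explicitly.

Let $J=\{1,\dots,m\}$ be a set of Boolean variables. We identify an assignment with the set $S\subseteq J$ of variables equal to 1. A *projection* of a Boolean function is obtained by replacing each variable by 0, by 1 or by a variable, repetitions being allowed. A *language* is a set $\Gamma$ of Boolean functions closed under projections, irrelevant variables being ignored. It may contain functions of unbounded arity.

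An instance of Min-Ones$(\Gamma)$ consists of rational costs $c_j\ge0$ and constraints $g_1,\dots,g_n\in\Gamma$, each given in disjunctive normal form (DNF) without contradictory terms. We seek a set $S$ satisfying all constraints and minimizing $c(S)=\sum_{j\in S}c_j$. In Clustered-Min-Ones$(\Gamma)$ we are also given a partition of $J$ into clusters $J_1,\dots,J_K$ with fixed costs $f_k\ge0$, and the objective is

$$\bar c(S)=c(S)+\sum_{k:\,S\cap J_k\ne\emptyset}f_k .$$

The size $N$ is the total number of variables, constraints, terms and literal occurrences. The language is fixed, so constants and exponents may depend on it.

We use the functions $\mathrm{OR}_d=a_1\vee\dots\vee a_d$, $\mathrm{IMP}=(a\to b)$, $\mathrm{EQ}=(a=b)$, and the *matchings*

$$M_r=(a_1\wedge b_1)\vee\dots\vee(a_r\wedge b_r).$$

The language generated by all $\mathrm{OR}_d$ gives SCP and the Clustered SCP of [2]. More generally, a monotone constraint lists bundles of resources, any one of which suffices for a task.

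Let $d(\Gamma)=\sup\{d:\mathrm{OR}_d\in\Gamma\}$. Call $\Gamma$ *matching-free* if $M_r\notin\Gamma$ for some $r$. For example, the disjunctions of at most $p$ inequalities $w\cdot x\ge\theta$ with $w\ge0$ form a language omitting $M_{p+1}$. Indeed, if $\{a_i,b_i\}$ and $\{a_j,b_j\}$ satisfy the same inequality, so does $\{a_i,a_j\}$ or $\{b_i,b_j\}$.

A language is

- *Horn* if its members are conjunctions of clauses with at most one positive literal;
- *width-2 affine* if they are conjunctions of equations modulo 2 in at most two variables;
- *bijunctive* if they are conjunctions of clauses with at most two literals;
- *IHS* (implicative hitting set) if they are conjunctions of positive clauses, implications and negative unit clauses.

Our main result, Theorem 11, is that the first row of Table 1 applying to $\Gamma$ gives the approximability of both problems.

| Row | Language $\Gamma$ | Min-Ones | Clustered-Min-Ones |
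|---|---|---|---|
| 1 | Horn | 1 | 1 |
| 2 | width-2 affine | 1 | 2 |
| 3 | bijunctive | 2 | 2 |
| 4 | IHS, $d(\Gamma)=d<\infty$ | $d$ | $d$ |
| 5 | IHS, matching-free, $\mathrm{IMP}\notin\Gamma$, $\mathrm{EQ}\notin\Gamma$ | log | log |
| 6 | IHS, matching-free, $\mathrm{IMP}\notin\Gamma$ | log | hard |
| 7 | any other | hard | hard |

Table 1: The classification.

The entries have the following meaning.

- **An integer $d$:** there is a polynomial-time $d$-approximation. For $d\ge2$, every ratio $d-\epsilon$ is **NP**-hard under the Unique Games Conjecture (UGC). A proof of the UGC has been announced [17]; we keep it as an explicit assumption.
- **log:** there is a deterministic polynomial-time $O(\log N)$-approximation, and ratio $\gamma\log N$ is **NP**-hard for some $\gamma>0$.
- **hard:** ratio $(\log N)^\gamma$ is **NP**-hard for every $\gamma$. Moreover, for every $\epsilon>0$, ratio $2^{\log^{1-\epsilon}N}$ is not achievable in polynomial time unless **NP** has quasi-polynomial-time algorithms.

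For bounded arity and no fixed costs, Min-Ones was classified by Khanna, Sudan, Trevisan and Williamson [13]. Their setting does not contain SCP, and rows 5 and 6 do not occur in it. Constraints of unbounded arity in DNF were studied, for the decision problem, by Chen and Grohe [6]. The usual algebraic invariants cannot locate the logarithmic class, because the positive clauses and the matchings generate the same co-clone but belong to rows 5 and 7.

The closest structural work is due to Yolov [22], who extended a theorem of Alekseev [1] on graphs. Yolov proved that a monotone DNF with terms of bounded size has a conjunctive normal form of polynomial size, provided that some $M_r$ cannot be obtained from it by fixing variables. Such constraints reduce to SCP. He conjectured that the bound on term size is unnecessary [23, Conjecture 5.1]. We do not prove that conjecture. We show that, when $M_r$ is excluded as a projection, polynomially many clauses approximate the constraint well enough for optimization, whatever the size of its terms. This is the main new ingredient. Section 2 adapts known arguments, section 3 constructs the clauses, and section 4 gives the algorithm and the classification.

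## 2 Some complexity results

We begin with the structure of IHS functions. Their solutions are closed under union, since this holds for each permitted clause. A variable is *free* in a function if it takes both values among the solutions.

**Lemma 1.** *Let $g$ be a satisfiable member of an IHS language $\Gamma$.*

*(i) Every minimal positive clause implied by $g$ has at most $d(\Gamma)$ variables.*

*(ii) If $\mathrm{IMP}\notin\Gamma$, then $g$ is a conjunction of positive clauses, negative unit clauses and equalities between free variables. If also $\mathrm{EQ}\notin\Gamma$, no equalities are needed.*

*Proof.* (i) Let $a_1\vee\dots\vee a_d$ be such a clause. By minimality, for each $i$ some solution $S_i$ contains $a_i$ and no other $a_l$. Let $\tau(w)=\{i: g\text{ implies }w\to a_i\}$. Replace a variable $w$ by 0 if it is 0 in all solutions or if $|\tau(w)|\ge2$. Otherwise replace it by $a_i$ if $\tau(w)=\{i\}$, and by 1 if $\tau(w)=\emptyset$. Each $a_i$ is replaced by itself, so the projection is false when all $a_i$ are 0.

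When some $a_i$ is 1, the resulting assignment contains $S_i$, so it satisfies the positive clauses of $g$. It also satisfies the negative unit clauses. Finally, it satisfies each implication $w\to w'$ of $g$: we have $\tau(w')\subseteq\tau(w)$, and $w$ is always 0 if $w'$ is. Hence $\mathrm{OR}_d\in\Gamma$.

(ii) An implication of $g$ involving a non-free variable follows from a unit clause implied by $g$. So consider an implication $a\to b$ between distinct free variables. Choose a solution $S_0$ without $b$, hence without $a$.

Suppose that $g$ does not imply $b\to a$. Taking unions gives solutions $S_0\subset S_1\subset S_2$ with $b\in S_1$ and $a\in S_2\setminus S_1$. Replace $S_0$ by 1, $S_1\setminus S_0$ by $\beta$, $S_2\setminus S_1$ by $\alpha$, and the rest by 0. The projection is $\alpha\to\beta$, which is excluded.

Thus $g$ implies $a=b$. Take a solution $S_2\supset S_0$ containing $a$ and $b$. Replace $S_0$ by 1, $a$ by $\alpha$, the other variables of $S_2\setminus S_0$ by $\beta$, and the rest by 0. The projection is $\alpha=\beta$, so $\mathrm{EQ}\in\Gamma$. □

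A DNF implies a non-tautological clause exactly when each term shares a literal with that clause. Hence the implied clauses of any bounded size can be listed in polynomial time. The following algorithms are standard; see [12, 13, 16].

**Proposition 2.** *The ratios in rows 1 to 4 are achievable in polynomial time.*

*Proof.* In the Horn case, start with $S=\emptyset$. For a constraint $g_i$, consider the terms with no negated variable in $S$. If there is none, the instance is infeasible. Otherwise, form the union of $S$ with the positive variables of each such term, and replace $S$ by the intersection of these unions. Solutions of Horn functions are closed under intersection, so this is the least solution of $g_i$ containing $S$. Iterating yields a solution contained in all others, which is optimal for $\bar c$.

In the width-2 affine case without fixed costs, list the implied equations. Each connected component of the system has at most two solutions, and we take the cheaper.

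In the remaining cases, replace the constraints by an equivalent list of clauses, using Lemma 1(i) in row 4. Minimize $\sum_k f_ky_k+\sum_jc_jx_j$ subject to $0\le x_j\le y_k\le1$ for $j\in J_k$, and to the literals of each clause having total value at least 1. In row 4, the set $\{j:x_j\ge1/d\}$ is feasible and costs at most $d$ times the optimum.

For bijunctive languages, which include those of row 2, compute any solution $S_0$. Take the variables with $x_j>1/2$, together with those of $S_0$ having $x_j=1/2$. Each clause has a literal of value above $1/2$ or has only literals of value $1/2$, so it is satisfied. The cost is at most twice the optimum. □

We say that $\Gamma$ *defines* a function if that function is a conjunction of members of $\Gamma$ with some auxiliary variables existentially quantified. We use the following consequence of Post's classification, which holds for finite and infinite languages.

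**Theorem 3** (Post [18]; see the list of co-clones in [8]).

*(a) A width-2 affine language that is not Horn defines $a\ne b$.*

*(b) A bijunctive language that is neither Horn nor width-2 affine defines $\mathrm{OR}_2$.*

*(c) A language that is neither Horn, bijunctive nor IHS defines $\neg a\vee b\vee c$ or $a\oplus b\oplus c=0$.*

The cited classification, applied to co-clones containing both constants, also allows the constraints $x=y$, $x=0$ and $x=1$ in definitions. They can be eliminated by projection, since none of the four functions has a constant variable or two variables that are always equal. Auxiliary variables will have cost zero and lie in a cluster of fixed cost zero. Using a definition therefore preserves costs and multiplies the size by a constant.

**Proposition 4.** *The lower bounds hold for the integer and log entries of Table 1.*

*Proof.* Under the UGC, Vertex Cover in $d$-uniform hypergraphs is **NP**-hard to approximate within $d-\epsilon$, for every $d\ge2$ [14]. This settles row 4 and, by Theorem 3(b), row 3.

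For row 2, take a graph and create a cluster of fixed cost 1 for each vertex. For each edge $uv$, put one variable of cost zero in cluster $u$ and another in cluster $v$. Require them to differ, using Theorem 3(a). The clusters used by a solution form a vertex cover, and every vertex cover contains the clusters used by some solution.

In rows 5 and 6 we have $d(\Gamma)=\infty$, so Min-Ones$(\Gamma)$ contains SCP and the bound follows from [10, Corollary 1.5]. □

The next proposition collects familiar reductions from Label Cover [5, 15].

**Proposition 5.** *Both problems are hard, in the sense of Table 1, in each of the following cases:*

*(a) $\Gamma$ contains every $M_r$;*

*(b) $d(\Gamma)=\infty$ and $\mathrm{IMP}\in\Gamma$;*

*(c) $\Gamma$ defines $\neg a\vee b\vee c$;*

*(d) $\Gamma$ defines $a\oplus b\oplus c=0$.*

*Moreover, Clustered-Min-Ones$(\Gamma)$ is hard if (e) $d(\Gamma)=\infty$ and $\mathrm{EQ}\in\Gamma$.*

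*Proof.* A Label Cover instance is a bipartite graph with positive probabilities on its edges. Each edge $uv$, with $u$ on the left, has a set $\Pi_{uv}$ of allowed label pairs $(a,b)$, in which each $a$ has at most one partner $b$. The value is the largest probability with which a labeling satisfies a random edge.

For instances of size $\nu$ and any constant $\gamma$, it is **NP**-hard to distinguish value 1 from value at most $(\log\nu)^{-\gamma}$ [10, Corollary 1.4]. By parallel repetition [19], distinguishing value 1 from value at most $2^{-\log^{1-\epsilon}\nu}$ in polynomial time would give quasi-polynomial-time algorithms for **NP**.

(a) For each vertex $w$ and label $a$, create a variable $x_{w,a}$. Its cost is the probability $p_w$ that a random edge contains $w$. For each edge impose the following projection of a matching:

$$\bigvee_{(a,b)\in\Pi_{uv}}(x_{u,a}\wedge x_{v,b}).\tag{1}$$

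A labeling of value 1 gives a solution of cost 2. Conversely, suppose that a solution of cost at most $2\rho$ selects $s_w$ labels at each $w$. Choose one of them uniformly at each vertex. Edge $uv$ is satisfied with probability at least $1/(s_us_v)\ge4/(s_u+s_v)^2$. The mean of $s_u+s_v$ is at most $2\rho$, so by convexity the value is at least $\rho^{-2}$. Since $N$ is polynomial in $\nu$, the claim follows.

In the other cases we use different constraints. They imply (1), and they still have a solution of cost 2 when the value is 1.

(b) For each edge and allowed pair, add a variable $t$ of cost zero with $t\to x_{u,a}$ and $t\to x_{v,b}$. Impose the disjunction of the variables $t$ belonging to the edge.

(c) Proceed as in (b). Implication is a projection of $\neg a\vee b\vee c$. The clause $t_1\vee\dots\vee t_d$ is defined by the clauses $\neg q_{i-1}\vee t_i\vee q_i$, with $q_0=1$ and $q_d=0$.

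(d) Impose, modulo 2, the equation $\sum_bx_{v,b}=1$ at every right vertex. For every edge $uv$ and label $b$, impose $x_{v,b}=\sum_{a:(a,b)\in\Pi_{uv}}x_{u,a}$. These equations imply (1), and a labeling of value 1 satisfies them. Split them into ternary equations using auxiliary variables and constants.

(e) Replace $x_{w,a}$ by a cluster $(w,a)$ of fixed cost $p_w$. For each edge and allowed pair, put a variable $t$ in cluster $(u,a)$ and a variable $t'$ in cluster $(v,b)$, both of cost zero, and impose $t=t'$. Impose the disjunction of the variables $t$ of each edge. A set of clusters supports a solution exactly when it satisfies (1). □

It remains to prove the logarithmic upper bounds. For this purpose, the next section studies a single monotone constraint.

## 3 Approximation of a monotone constraint by clauses

Let $g$ be a non-constant monotone function. Deleting the negative literals from its DNF gives a list $\mathcal T$ of sets, still called *terms*. A set is *true* if it contains a term, and *false* otherwise. Let $V$ be the union of the terms and let $s=\sum_{T\in\mathcal T}|T|$. We write $U+v$ for $U\cup\{v\}$.

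Throughout this section, $r\ge2$ and **$M_r$ is not a projection of $g$**. Put

$$h=\lceil\log_2r\rceil,\qquad D=r^{h+1},\qquad L=8D.$$

We use the hypothesis in the following form.

> $(*)$ If $C,X_1,Y_1,\dots,X_r,Y_r$ are pairwise disjoint and every $C\cup X_i\cup Y_i$ is true, then $C\cup Z_1\cup\dots\cup Z_r$ is true for some choice of $Z_i\in\{X_i,Y_i\}$.

Otherwise, replacing $C$ by 1, $X_i$ by $a_i$, $Y_i$ by $b_i$ and all other variables by 0 would give $M_r$.

**Lemma 6.** *Let $C,P_1,\dots,P_{r^h}$ be pairwise disjoint sets such that $|P_i|\le2^h$ and $C\cup P_i$ is true for every $i$. Then some $P\subseteq\bigcup_iP_i$ has at most one variable in each $P_i$ and makes $C\cup P$ true.*

*Proof.* We prove by induction on $t=0,\dots,h$ that the union of any $r^t$ of the $P_i$ contains a set $P$ with $C\cup P$ true and $|P\cap P_i|\le2^{h-t}$ for all $i$. This is the hypothesis when $t=0$.

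For $t<h$, divide $r^{t+1}$ of the sets into $r$ groups of size $r^t$. Induction gives disjoint sets $P^1,\dots,P^r$, one for each group. Split $P^l$ into $X_l$ and $Y_l$, each containing at most $2^{h-t-1}$ variables of every $P_i$. The set $Z_1\cup\dots\cup Z_r$ supplied by $(*)$ has the required properties. □

We next exclude a configuration that is more flexible than a matching, because its sets may overlap.

**Definition 1.** A *cube of dimension $p$* is a sequence $(v_1,W_1),\dots,(v_p,W_p)$ of variables $v_i$ and sets $W_i$ such that each $W_i+v_i$ is true, while for every $A\subseteq\{1,\dots,p\}$ the set

$$S_A=\{v_i:i\in A\}\cup\bigcup_{i\notin A}W_i\tag{2}$$

is false.

By monotonicity, a subsequence of a cube is a cube.

**Lemma 7.** *The function $g$ has no cube of dimension $D$.*

*Proof.* Suppose that it has one. No $v_i$ belongs to any $W_l$, since $S_\emptyset$ would then contain $W_i+v_i$. The $v_i$ are distinct, since $v_i=v_l$ with $i\ne l$ would put $W_l+v_l$ inside $S_{\{i\}}$.

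Divide the indices into $r^h$ groups of size $r$. For a group $B$, let $O_B$ be the set of variables lying in at least two of the sets $W_i$, $i\in B$. Apply $(*)$ with $C=O_B$, $X_i=\{v_i\}$ and $Y_i=W_i\setminus O_B$. It gives $A_B\subseteq B$ such that $C_B\cup P_B$ is true, where

$$C_B=O_B\cup\bigcup_{i\in B\setminus A_B}W_i,\qquad P_B=\{v_i:i\in A_B\}.$$

Now put $C=\bigcup_BC_B$. The sets $C$ and $P_B$ are pairwise disjoint, and $|P_B|\le r\le2^h$. By Lemma 6, some $A\subseteq\bigcup_BA_B$ has at most one index in each group and makes $C\cup\{v_i:i\in A\}$ true.

Each variable of $O_B$ lies in two sets $W_i$ with $i\in B$, and at least one of these two indices is outside $A$. The indices of $B\setminus A_B$ are also outside $A$. Thus $C\subseteq\bigcup_{i\notin A}W_i$, so $S_A$ is true, a contradiction. □

**Definition 2.** Let $z$ be a probability distribution on $\mathcal T$. A set $G\subseteq V$ is *heavy* for $z$ if a term drawn from $z$ meets $G$ with probability at least $1/2$.

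We regard $G$ as a positive clause. The next theorem says that a polynomial number of heavy clauses suffice to imply $g$.

Its proof uses the Sauer–Shelah lemma [20, 21]. A family $\mathcal A$ *shatters* $B$ if every subset of $B$ has the form $A\cap B$ with $A\in\mathcal A$. The lemma states that a family of subsets of an $L$-element set shattering no set of size greater than $D$ has at most $(eL/D)^D$ members, where $1\le D\le L$. Applying it to a random sample follows the double sampling argument for $\epsilon$-nets [11]. Cubes are shattered sets of a partial concept class in the sense of [4].

**Theorem 8.** *Let $g$ be a non-constant monotone function without $M_r$ as a projection, and let $z$ be a rational distribution on its terms. There is a family $\mathcal G$ of at most $(2s+1)^L$ heavy sets such that every set meeting all members of $\mathcal G$ is true. For fixed $r$, it can be computed in polynomial time.*

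*Proof.* A *piece* is a singleton of $V$, or a set $T\setminus\{v\}$ with $v\in T\in\mathcal T$. There are at most $2s$ pieces.

Call $U\subseteq V$ *$0$-ready* if it is true. For $t\ge1$, let

$$G_t(U)=\{v\in V:\ U+v\text{ is }(t-1)\text{-ready}\},$$

and call $U$ *$t$-ready* if $G_t(U)$ is heavy. Define

$$\mathcal G=\{G_t(U):\ 1\le t\le L,\ U\text{ is }t\text{-ready and is a union of at most }L-t\text{ pieces}\}.$$

The empty union is allowed. All members of $\mathcal G$ are heavy, and $|\mathcal G|\le\sum_{t=1}^L(2s+1)^{L-t}\le(2s+1)^L$. The family can be computed by increasing $t$, since $U+v$ is a union of at most $L-(t-1)$ pieces whenever $U$ is a union of at most $L-t$.

Let $S\subseteq V$ meet every member of $\mathcal G$.

*Claim 1. If $0\le t\le L$ and $U$ is a $t$-ready union of at most $L-t$ pieces, then $U\cup S$ is true.*

This is clear for $t=0$. For $t\ge1$, choose $v\in S\cap G_t(U)$. The induction hypothesis applies to $U+v$, and $(U+v)\cup S=U\cup S$.

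Suppose now that $S$ is false, and extend it to a maximal false set $I\subseteq V$. For each $v\in V\setminus I$, choose a term contained in $I+v$. This term contains $v$, and removing $v$ gives a piece $W(v)\subseteq I$ such that $W(v)+v$ is true.

Every term has a variable outside $I$. Draw $L$ independent terms from $z$, and let $v_i$ be the first variable of the $i$-th term outside $I$.

*Claim 2. If a fixed set $U$ is not $t$-ready, where $0\le t\le L$, then $U\cup\{v_1,\dots,v_t\}$ is false with probability at least $2^{-t}$.*

This is again clear for $t=0$. For $t\ge1$, the set $G_t(U)$ is not heavy, so the first term misses it with probability greater than $1/2$. In that event $U+v_1$ is not $(t-1)$-ready, and induction applies to the other $t-1$ variables.

Put $W_i=W(v_i)$, define $S_A$ by (2), and consider the random family

$$\mathcal A=\{A\subseteq\{1,\dots,L\}:\ S_A\text{ is false}\}.$$

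Fix $A$ and condition on the variables $v_i$ with $i\notin A$. The set $U=\bigcup_{i\notin A}W_i$ is a union of at most $L-|A|$ pieces. Since $U\cup S\subseteq I$ is false, Claim 1 shows that $U$ is not $|A|$-ready. Claim 2, applied to the independent variables $v_i$ with $i\in A$, gives $\Pr[A\in\mathcal A]\ge2^{-|A|}$. Consequently

$$\mathbb E|\mathcal A|\ \ge\ \sum_A2^{-|A|}=(3/2)^L=\big((3/2)^8\big)^D>25^D.$$

On the other hand, if $\mathcal A$ shatters $B$, then $(v_i,W_i)_{i\in B}$ is a cube. Indeed, the set that Definition 1 associates with $A\cap B$ in this subsequence is contained in $S_A$. By Lemma 7 and the Sauer–Shelah lemma, every outcome therefore satisfies

$$|\mathcal A|\le(eL/D)^D=(8e)^D<22^D.$$

This contradiction shows that $S$ is true. □

The converse also holds: a language containing all matchings admits no polynomial bound of this kind. Take $g=M_p$ and the uniform distribution on its $p$ terms. Each of the $2^p$ sets containing exactly one variable from every pair is false, so it must miss a member of $\mathcal G$. A heavy set meets at least $p/2$ pairs and is thus missed by at most $2^{p/2}$ of these sets. Hence $|\mathcal G|\ge2^{p/2}$.

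## 4 Approximation of Clustered-Min-Ones

Consider a feasible instance whose constraints are monotone and do not have $M_r$ as a projection. Discard the constant constraints, and let $\mathcal T_i$ be the list of terms of $g_i$. We use the following linear program.

$$\begin{aligned}
\text{Minimize}\quad&\sum_kf_ky_k+\sum_jc_jx_j\\
\text{s.t.}\quad&\sum_{T\in\mathcal T_i}z_{i,T}=1&&\text{for all }i &&(3)\\
&\sum_{T\in\mathcal T_i:\,j\in T}z_{i,T}\le x_j&&\text{for all }i,j &&(4)\\
&\sum_{T\in\mathcal T_i:\,T\cap J_k\ne\emptyset}z_{i,T}\le y_k&&\text{for all }i,k &&(5)\\
&z\ge0,\qquad0\le x_j\le y_k\le1&&\text{for all }k,\ j\in J_k &&(6)
\end{aligned}$$

Any solution $S$ gives a feasible point of value $\bar c(S)$, by choosing one term inside $S$ for each constraint. Thus the optimal value $\lambda$ of the program is at most the optimum of the instance.

Fix an optimal point $(x,y,z)$. Using independent coins, *open* cluster $k$ with probability $y_k$, and *mark* $j\in J_k$ with probability $x_j/y_k$, taken to be zero if $y_k=0$. Let $Q$ consist of the marked variables of open clusters, and put

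$$\phi=c(Q)+\sum_{k\text{ open}}f_k.$$

Then $\bar c(Q)\le\phi$ and $\mathbb E\phi=\lambda$.

**Lemma 9.** *If $G$ is heavy for one of the distributions $z_i$, then $\Pr[Q\cap G\ne\emptyset]>1/4$.*

*Proof.* Let $p_k$ be the probability that a term drawn from $z_i$ meets $G\cap J_k$, and let $\xi_k=\sum_{j\in G\cap J_k}x_j$. Heaviness gives $\sum_kp_k\ge1/2$. Constraints (4) and (5) give $p_k\le\min(\xi_k,y_k)$. For $y_k>0$,

$$\Pr[Q\cap G\cap J_k\ne\emptyset]\ \ge\ y_k\big(1-e^{-\xi_k/y_k}\big)\ \ge\ (1-1/e)\min(\xi_k,y_k)\ \ge\ (1-1/e)p_k.$$

If $y_k=0$, then $p_k=0$. These events are independent for different clusters, so $Q$ misses $G$ with probability at most $\exp(-(1-1/e)/2)<3/4$. □

The clauses of Theorem 8 form a Clustered SCP instance, which we solve greedily as in the master–slave scheme of [2, 3]. The slave step uses conditional expectations, so that its cost can be compared with $\lambda$. For a family $\mathcal U$ of clauses, let $\mathrm{hit}(Q,\mathcal U)$ be the number of them met by $Q$.

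> **Begin** / Algorithm APPROX-MONOTONE /
> Solve the linear program (3)–(6)
> **If** $\lambda=0$ **then** output $\{j:x_j>0\}$ and stop
> **For** each constraint $i$ **do** compute $\mathcal G_i$ from $(g_i,z_i)$ by Theorem 8
> $\mathcal U\leftarrow\bigcup_i\mathcal G_i$; $S\leftarrow\emptyset$
> **While** $\mathcal U\ne\emptyset$ **do**
> &emsp; Fix the coins one by one, never decreasing the conditional expectation of
> &emsp; $\Psi=4\lambda\,\mathrm{hit}(Q,\mathcal U)/|\mathcal U|-\phi$
> &emsp; $S\leftarrow S\cup Q$
> &emsp; Remove from $\mathcal U$ the clauses met by $Q$
> **EndWhile**
> Output $S$
> **End**

**Theorem 10.** *Fix $r\ge2$ and let $D=r^{1+\lceil\log_2r\rceil}$. For monotone constraints given in DNF, none having $M_r$ as a projection, APPROX-MONOTONE runs in polynomial time and approximates Clustered-Min-Ones within*

$$4\big(1+(8D+1)\ln(3N)\big).$$

*Proof.* If $\lambda=0$, the output has cost zero and contains every term of positive probability, so it is optimal. Assume that $\lambda>0$. The initial number $q$ of clauses is at most $N(2N+1)^{8D}\le(3N)^{8D+1}$.

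The conditional expectations are computable in polynomial time. Indeed, let $\alpha_k$ and $\beta_j$ be the current probabilities of opening $k$ and marking $j$. Then $\mathbb E\phi=\sum_k\alpha_k(f_k+\sum_{j\in J_k}\beta_jc_j)$, and a clause $G$ is missed with probability

$$\prod_k\Big(1-\alpha_k+\alpha_k\prod_{j\in G\cap J_k}(1-\beta_j)\Big).$$

By Lemma 9, $\mathbb E\Psi>0$ at the start of each iteration. The outcome selected therefore has $\Psi>0$. It meets at least one remaining clause and satisfies

$$\bar c(Q)<4\lambda\,\frac{\mathrm{hit}(Q,\mathcal U)}{|\mathcal U|}.$$

There are at most $q$ iterations. Since $\bar c$ is subadditive, summing over them gives $\bar c(S)\le4\lambda H(q)\le4\lambda(1+\ln q)$. Finally, $S$ meets every member of every $\mathcal G_i$, so it is feasible by Theorem 8. □

A randomized algorithm need not construct the clauses, or even know $r$. It can add independent copies of $Q$ until all constraints hold. After $t$ copies it is unfinished with probability at most $q(3/4)^t$. Hence it uses $O(D\log N)$ copies in expectation, and by Wald's identity its expected cost is $O(D\log N)\lambda$.

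We can now complete the classification.

**Theorem 11.** *Let $\Gamma$ be any Boolean language closed under projections, with constraints given in DNF. The first row of Table 1 applying to $\Gamma$ gives the approximability of Min-Ones$(\Gamma)$ and of Clustered-Min-Ones$(\Gamma)$. The UGC is used only for the lower bounds $d-\epsilon$.*

*Proof.* Rows 1 to 4 follow from Propositions 2 and 4.

In rows 5 and 6, Proposition 4 gives the logarithmic lower bounds. For the upper bounds, simplify the instance as follows. Whenever a constraint forces a variable to be 0, replace that variable by 0 everywhere. For Min-Ones in row 6, whenever a constraint forces two of its free variables to be equal, merge them everywhere and add their costs. Repeat as long as possible, and report infeasibility if a constraint becomes unsatisfiable.

Each step takes polynomial time, removes a variable, preserves the optimum and does not increase $N$. All constraints remain in $\Gamma$. By Lemma 1(ii), the final constraints are conjunctions of positive clauses, hence monotone. Since $\Gamma$ is closed under projections and omits some $M_r$, which we may take with $r\ge2$, Theorem 10 applies.

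In row 6 we have $\mathrm{EQ}\in\Gamma$ and $d(\Gamma)=\infty$. The clustered problem is therefore hard by Proposition 5(e).

Finally, let $\Gamma$ belong to row 7. It is neither Horn nor bijunctive. If it is not IHS, apply Theorem 3(c) and Proposition 5(c) or (d). If it is IHS, then $d(\Gamma)=\infty$, and $\Gamma$ contains either IMP or every matching. Proposition 5(b) or (a) applies. □

**Corollary 12.** *Let $\Gamma$ be a language of monotone functions. The two problems have the same entry in Table 1, namely*

- *the integer $\max(1,d(\Gamma))$, if $d(\Gamma)<\infty$;*
- *log, if $d(\Gamma)=\infty$ and $\Gamma$ is matching-free;*
- *hard, otherwise.*

*Proof.* A monotone function is a conjunction of positive clauses, so $\Gamma$ is IHS and contains neither IMP nor EQ. By Lemma 1(i), it is Horn exactly when $d(\Gamma)\le1$, and bijunctive exactly when $d(\Gamma)\le2$. It cannot belong to row 2, because a monotone width-2 affine function is a conjunction of unit clauses. The claim follows from Theorem 11. □

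## 5 Conclusion

For Boolean languages closed under projections and given in DNF, we have determined when fixed costs conserve approximability in the sense of Table 1. There are two exceptions. Non-Horn width-2 affine languages pass from exact solvability to the ratio of Vertex Cover. The languages of row 6 pass from the ratio of Set Covering to the hardness of Label Cover. The classification also reveals two gaps: unless **P** = **NP**, no such problem has a best ratio of order $\log\log N$ or $\log^2N$, for example.

Several questions remain. The constant in Theorem 10 is $r^{O(\log r)}$, and we do not know whether it can be made polynomial in $r$. Our proof relies on identifying variables, so it does not treat classes closed only under fixing variables. It would also be interesting to treat constraints given implicitly, such as connectivity requirements, and larger domains, for which constant-factor approximability is studied in [9].

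## References

[1] V. E. Alekseev. An upper bound for the number of maximal independent sets in a graph. *Discrete Math. Appl.* 17:4 (2007) 355-359.

[2] L. Alfandari and J. Monnot. A note on the Clustered Set Covering Problem. *Discrete Applied Mathematics* 164 (2014) 13-19.

[3] L. Alfandari and V. Paschos. Master-slave strategy and polynomial approximation. *Comp. Opt. and Applications* 16:3 (2000) 231-245.

[4] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *Proc. FOCS* (2021).

[5] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54 (1997) 317-331.

[6] H. Chen and M. Grohe. Constraint satisfaction with succinctly specified relations. *J. Comput. System Sci.* 76 (2010) 847-860.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4 (1979) 233-235.

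[8] N. Creignou, P. Kolaitis and B. Zanuttini. Structure identification of Boolean relations and plain bases for co-clones. *J. Comput. System Sci.* 74 (2008) 1103-1115.

[9] I. DeHaan, N. Huang and E. Lee. On the constant-factor approximability of minimum cost constraint satisfaction problems. *Proc. APPROX* (2025), arXiv:2507.08693.

[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *Proc. STOC* (2014), arXiv:1305.1979.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2 (1987) 127-151.

[12] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming* 62 (1993) 69-83.

[13] S. Khanna, M. Sudan, L. Trevisan and D. P. Williamson. The approximability of constraint satisfaction problems. *SIAM J. Comput.* 30:6 (2001) 1863-1920.

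[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *J. Comput. System Sci.* 74 (2008) 335-349.

[15] G. Kortsarz. On the hardness of approximating spanners. *Algorithmica* 30 (2001) 432-450.

[16] C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica* 66 (2013) 113-152.

[17] OpenAI. The Unique Games Theorem. Preprint (2026), github.com/openai/math.

[18] E. L. Post. *The two-valued iterative systems of mathematical logic.* Annals of Mathematics Studies 5, Princeton University Press, 1941.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27:3 (1998) 763-803.

[20] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972) 145-147.

[21] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41 (1972) 247-261.

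[22] N. Yolov. Blocker size via matching minors. arXiv:1606.06263 (2016).

[23] N. Yolov. Minor-matching hypertree width. *Proc. SODA* (2018), arXiv:1704.02939.
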